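# Uniform interpolation that cannot be mechanised: terminating calculi and an undecidable model completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mechanised proofs of uniform interpolation for K, GL and iSL turn terminating proof search into programs that compute interpolants. We show that termination does not suffice for this, even when the interpolants exist. Our examples are finitely axiomatised expansions of K and S5 by finitely many non-normal connectives. Both have uniform interpolation, and in neither are the uniform interpolants computable. (1) The expansion of K has a cut-free sequent calculus in which every backward proof search terminates. (2) The expansion of S5 is coNP-complete and has the finite model property, a deduction theorem, and a cut-free hypersequent calculus with a terminating strategy. (3) Its algebras form a finitely based discriminator variety with a decidable universal theory, whose model completion exists and is undecidable. Varying the second example realises every computably enumerable Turing degree.

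## 1 Introduction

A logic has uniform interpolation if a variable can be forgotten without leaving the language: for each formula φ and variable p, one p-free consequence ∃pφ of φ implies all the others. Pitts [13] proved this for intuitionistic logic, and it also holds for K and GL [6, 15, 17]. On the algebraic side, the property is closely tied to the existence of a model completion [6, 8].

Pitts' proof is an algorithm, defined by recursion along a terminating sequent calculus. It has been adapted to modal sequents [3], to hypersequents for S5 [7], and to general classes of rules [9]. Férée, van der Giessen, van Gool and Shillito [5] verified such algorithms in Coq for K, GL and iSL. They identify terminating proof search as the key fact, and propose a general procedure that would turn a suitably well-behaved calculus into a verified computation of interpolants.

In this article, we show that termination and cut-freeness cannot support such a procedure, even with the promise that uniform interpolation holds. Section 3 gives an example with an ordinary sequent calculus. Section 4 gives the main example, a coNP-complete logic which, like GL and iSL, has a deduction theorem, so that its global consequence relation is decidable too. Its uniform interpolants can have any computably enumerable (c.e.) degree, and no other degree is possible for a decidable logic. In Section 5 we deduce that a finitely based variety with a decidable universal theory can have an undecidable model completion. We know of no earlier example of such a variety. In both logics the added connectives respect provable equivalence, but are not normal.

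The closest lower bounds are of two kinds. Ten Cate, Kuijer and Wolter [4] prove exponential lower bounds on interpolant size for many normal logics. Jung, Kołodziejski and Wolter [10] show that the existence of a uniform interpolant for a given formula is undecidable in hybrid logic, and Willard [18] shows that the existence of a model companion is undecidable for finitely generated varieties. In our examples existence is guaranteed, and only computation fails.

We use several known ideas. Coding machines in a finite equational basis while keeping a word problem decidable appears in [11]. Our extension of models is in the style of Winkler's generic expansions [19], and our countermodels use Schütte's semi-valuations [14]. For uniform interpolation in the basic non-normal logics, see [1].

## 2 Uniform interpolation and counter machines

### 2.1 Uniform interpolation

Formulas are built from variables using ⊥, →, □ and finitely many further connectives. A *logic* contains the classical tautologies and □(p→q)→(□p→□q), and is closed under modus ponens, necessitation, substitution and replacement of provable equivalents. We write α ≡ β for ⊢ α↔β.

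**Definition 1.** A *uniform interpolant* ∃pφ is a formula θ satisfying:

1. *p-freeness:* Vars(θ) ⊆ Vars(φ)∖{p};
2. *implication:* ⊢ φ→θ;
3. *uniformity:* if p ∉ Vars(ψ) and ⊢ φ→ψ, then ⊢ θ→ψ.

A logic has *uniform interpolation* if ∃pφ always exists. The dual interpolant ∀pφ is then ¬∃p¬φ.

**Lemma 1.** *Let L be decidable with uniform interpolation, and let U be the set of triples (φ,p,θ) satisfying Definition 1. Then U has c.e. degree. An oracle computes U if and only if it computes some function choosing uniform interpolants.*

*Proof.* The first two conditions are decidable, and a failure of the third is witnessed by a formula ψ. So the complement of U is c.e. Given U, we find an interpolant by search. Given one interpolant, the others are the equivalent formulas that satisfy p-freeness. ∎

We call this degree the *degree of uniform interpolation* of L.

### 2.2 Counter machines

A *machine* with k counters has finitely many states, including in and fin, and finitely many transitions τ = (s,Z,d,s′), where Z ⊆ {1,…,k} and d ∈ {−1,0,1}ᵏ. A configuration is a pair (s,a) with a ∈ ℤᵏ. The transition τ leads from (s,a) to (s′,a+d), provided that aᵢ = 0 for all i ∈ Z. A configuration is *accepting* if some computation leads from it to (fin,0).

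As in Shepherdson's work [16], we need to control all configurations, not just the initial ones.

**Lemma 2.** *For every c.e. set S ⊆ ℕ there is a machine M such that (in,(n,0,…,0)) is accepting exactly when n ∈ S, and the set of all accepting configurations is computable from S.*

*Proof.* Consider programs built from increments by sequencing and by the construct loop x {P}, where x does not occur in P. If x ≥ 0, the loop executes P exactly x times and leaves x at 0. If x < 0, it has no result. These programs can clear and copy counters, so they compute all primitive recursive functions [12].

Implement a loop by a state with two transitions. One decrements x and enters P, which returns to that state. The other tests x = 0 and exits. Since x only decreases, a computation can exit only after the correct number of rounds. By induction on programs, at most one vector is reachable at the exit from any configuration, and we can compute it or determine that there is none.

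Choose a program P that has no result on vectors with a negative entry, and that sends (n,t,…) ∈ ℕᵏ to 0 exactly when n is enumerated into S within t steps. For the first requirement, P starts by clearing counters 3,…,k and moving each of counters 1 and 2 to counter 3 and back. Let fin be the exit of P. Add a state in, which may either increment counter 2 and stay, or enter P.

Acceptance is decidable from every state other than in. The configuration (in,a) is accepting exactly when a₁ ∈ S and a₃,…,aₖ ≥ 0. ∎

Fix S and M for the rest of the paper. For n ∈ S, let t(n) be the least length of an accepting computation from (in,(n,0,…,0)). If S is undecidable, no computable function bounds t.

We represent counters by *pointers* v̄ = (v₀,…,vₖ) that move along a unary operation ▷. The tuple $(\triangleright^{m_0}v,\dots,\triangleright^{m_k}v)$ represents the vector with entries mᵢ−m₀. For τ = (s,Z,d,s′), put

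$$\tau\bar v=(\triangleright^{2}v_0,\ \triangleright^{2+d_1}v_1,\dots,\ \triangleright^{2+d_k}v_k).$$

We say that v̄ *passes* τ if vᵢ = v₀ for all i ∈ Z. When the elements ▷ᵐv are distinct, this simulates M exactly. Note that every pointer advances at every step.

## 3 The logic K_M

Add to the language of K a unary connective ▷ and a (k+1)-ary connective T_s for each state s. Let K_M be the least logic containing

$$\neg T_{\rm fin}(p,\dots,p)\qquad\text{and}\qquad T_s(\bar p)\to\Box T_{s'}(\tau\bar p)$$

for each transition τ = (s,Z,d,s′). Here pᵢ is p₀ for i ∈ Z, and the variables are otherwise distinct.

An *atom* is a variable or a formula ▷α or T_s(ᾱ). Two atoms are *similar* if they are the same variable, or have the same connective and equivalent arguments. If τ = (s,Z,d,s′) and αᵢ ≡ α₀ for all i ∈ Z, then $T_{s'}(\tau\bar\alpha)$ is a *successor* of T_s(ᾱ). The atom T_fin(ᾱ) is *final* if all its arguments are equivalent.

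We use Kripke models that treat atoms as variables. Such a model is *proper* if:

- similar atoms hold at the same worlds;
- final atoms hold nowhere;
- if an atom holds at a world, its successors hold at all accessible worlds.

The axiom instances hold in proper models, and the rules preserve this, with replacement under the new connectives covered by similarity. The canonical model is proper. So K_M is sound and complete for proper models. Making all new atoms false shows that it is conservative over K.

Consider a single irreflexive world at which exactly the atoms similar to ▷α hold. This proper model shows that p ≢ ▷α, and gives the first of the following equivalences. The second follows by cancellation.

$$\triangleright\alpha\equiv\triangleright\beta\iff\alpha\equiv\beta,\qquad\qquad \triangleright^ip\equiv\triangleright^jp\iff i=j.\tag{1}$$

### 3.1 Termination of the sequent calculus KS_M

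The calculus KS_M has the usual classical rules (IdP), (⊥L), (→L) and (→R), as in the calculus KS of [5], and three further schemes. We write α⇔β for the two premises α⇒β and β⇒α, and c for any new connective.

$$\frac{\alpha_i\Leftrightarrow\beta_i\ \ (\text{all }i)}{\Gamma,c(\bar\alpha)\Rightarrow c(\bar\beta),\Delta}\ (\mathrm{Cong})\qquad\quad\frac{\alpha_0\Leftrightarrow\alpha_i\ \ (1\le i\le k)}{\Gamma,T_{\rm fin}(\bar\alpha)\Rightarrow\Delta}\ (\mathrm{Halt})$$

$$\frac{\Gamma,\,T_{s'_1}(\tau_1\bar\alpha^1),\dots,T_{s'_m}(\tau_m\bar\alpha^m)\Rightarrow\psi\qquad\alpha^j_0\Leftrightarrow\alpha^j_i\ \ (j\le m,\ i\in Z_j)}{\Phi,\Box\Gamma\Rightarrow\Box\psi,\Delta}\ (\mathrm{KR}_M)$$

In the last scheme m ≥ 0, and the $(T_{s_j}(\bar\alpha^j),\tau_j)$ are distinct pairs of a formula in Φ and a transition τⱼ = (sⱼ,Zⱼ,dⱼ,s′ⱼ).

**Lemma 3.** *Every backward proof search in KS_M terminates. The calculus is sound and complete for K_M, which is therefore decidable.*

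*Proof.* Measure a sequent by two numbers, ordered lexicographically: the maximal nesting depth of the connectives T_s, and the number of occurrences of →, □ and ▷ outside T-atoms. A premise made from arguments of T-atoms lowers the first number. Every other premise lowers the second without raising the first. Each sequent concludes finitely many rule instances, so search terminates.

Soundness follows from the axioms and replacement. We prove completeness by induction on the measure. The implication rules are invertible, so consider an underivable sequent Φ,□Γ⇒Δ, where Φ consists of atoms and Δ of atoms, boxed formulas and ⊥. Let Φ′ consist of all successors of atoms in Φ.

By the induction hypothesis, no atom in Φ is final or similar to an atom in Δ. Also, for each □ψ ∈ Δ, the sequent Γ,Φ′⇒ψ fails at a world of a proper model. Take the disjoint union of these models and add a root that sees the refuting worlds. At the root, make exactly the atoms similar to members of Φ true. The result is a proper countermodel. ∎

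### 3.2 Uniform interpolation for K_M

We use the semantic form of uniform interpolation for K [17]. For every formula χ and finite set H of variables, there is a formula ∃Hχ, in the variables of χ outside H, with the following property. It holds in a pointed model exactly when χ holds in some pointed model bisimilar to it with respect to all variables outside H.

**Theorem 1.** *The logic K_M has uniform interpolation. For φₙ = T_in(p,▷ⁿp,p,…,p), the interpolant ∃pφₙ is equivalent to $\Box^{t(n)}\bot$ if n ∈ S, and to ⊤ otherwise. If S is undecidable, the uniform interpolants of K_M are not computable.*

*Proof.* Call an atom *hidden* if it is p or has an argument α with α ≢ α[⊥/p]. Hiddenness is invariant under similarity. By (1), a successor of an atom is hidden exactly when the atom is.

Fix φ. Up to equivalence, we may assume that each outermost atom of φ is p-free or hidden. Let H be the set of the hidden ones, and let d be the □-depth of φ outside atoms. Let χ be the conjunction of the following theorems:

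- A→□ʲB, for A,B ∈ H and 0 ≤ j ≤ d such that j successor steps lead from A to an atom similar to B;
- A→□ᵗ⊥, for each A ∈ H from which a final atom is reachable, with t the least number of steps needed.

Treat atoms as variables and put $\theta=\exists H(\varphi\wedge\bigwedge_{i\le d}\Box^i\chi)$. Then p-freeness and implication hold.

For uniformity, let ψ be p-free and suppose that θ∧¬ψ holds at a world of a proper model. Take a tree model, bisimilar outside H, whose root satisfies $\varphi\wedge\bigwedge_{i\le d}\Box^i\chi$. Its root refutes ψ, and its non-hidden atoms satisfy the conditions for properness.

Redefine the hidden atoms as follows. An atom B holds at y if, for some j ≥ 0, the j-th ancestor of y has depth at most d and satisfies some A ∈ H from which j successor steps lead to an atom similar to B. By the first clause of χ, no atom of H changes its value at depth at most d. By the second, no final atom becomes true. The new model is therefore proper, and its root satisfies φ∧¬ψ. This proves uniformity.

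For φₙ we have H = {φₙ} and d = 0. By (1), successor steps from φₙ simulate M exactly, which gives the stated interpolant. Since □ᵗ⊥ is never a theorem, n ∉ S if and only if ⊢ ∃pφₙ. ∎

## 4 The logic S5_M

In K_M, whether two arguments agree is a matter of provability. With a deduction theorem, agreement can be assumed as a hypothesis and can depend on the remaining variables. An interpolant must then account for all ways in which computations can collide or cycle. We exclude cycles by giving ▷ two features of the modality of iSL: strongness and Löb's rule.

The language has □, unary connectives ▷ and G, and a (k+2)-ary connective T_s for each state. The extra argument of T_s is a clock, and G permits a step. The logic S5_M is axiomatised over S5 by:

- ⋀ᵢ□(pᵢ↔qᵢ) → (c(p̄)↔c(q̄)), for each new connective c;
- P(p̄)→□P(p̄), for P among G and the T_s;
- p→▷p and □(▷p→p)→p;
- ¬G⊤;
- $T_s(r,\bar p)\wedge Gr\wedge\bigwedge_{i\in Z}\Box(p_i\leftrightarrow p_0)\to T_{s'}(\triangleright r,\tau\bar p)$, for each transition τ = (s,Z,d,s′);
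- ¬T_fin(r,p,…,p).

By induction on derivations, ψ follows from φ by the theorems, modus ponens and necessitation exactly when ⊢ □φ→ψ. This is the deduction theorem.

**Definition 2.** A *model* is a nontrivial Boolean algebra B with an operation ▷ and relations G ⊆ B and T_s ⊆ Bᵏ⁺² such that:

- **(M1)** b ≤ ▷b, with equality only for b = 1;
- **(M2)** 1 ∉ G;
- **(M3)** if (z,v̄) ∈ T_s, z ∈ G and v̄ passes τ = (s,Z,d,s′), then $(\triangleright z,\tau\bar v)\in T_{s'}$;
- **(M4)** T_fin contains no tuple (z,v,…,v).

Under a valuation, each formula α has a value ‖α‖ ∈ B. The connectives G and T_s take the value 1 or 0 according to the relations. The value of □b is 1 if b = 1, and 0 otherwise. A *statement* is a Boolean combination of formulas beginning with □, G or T_s. Its value is always 0 or 1.

**Lemma 4.** *The theorems of S5_M are the formulas with value 1 in all models. The logic is conservative over S5, has the finite model property, and is coNP-complete.*

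*Proof.* Soundness is immediate. If ⊬ φ, take a maximal consistent set Γ containing ¬φ, and identify α and β when □(α↔β) ∈ Γ. By S5 and the first axiom, this is a congruence. By S5 and the second, every statement is identified with ⊥ or ⊤. The remaining axioms make the quotient a model, and in it ‖φ‖ ≠ 1.

Any nontrivial Boolean algebra becomes a model with empty relations and ▷ constantly 1. This gives conservativity and coNP-hardness.

Now suppose that ‖φ‖ ≠ 0 in a model B. Let X₀ be the set of values of the n subformulas of φ. Shrink G to G∩X₀. Then shrink the T_s to the tuples generated by (M3) from the true T-subformulas of φ. We still have a model, and the subformulas keep their values.

Along successive applications of (M3), the clock strictly increases within G, so there are at most n of them. All remaining tuples therefore have entries in X = {▷ʲb : b ∈ X₀, j ≤ 3n}. Put Y = X∪▷X∪{0,1}. Choose a set W of at most |Y|² ultrafilters separating the elements of Y, and let h : B→𝒫(W) be the associated homomorphism.

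Transport the relations along h. Put ▷h(b) = h(▷b) for b ∈ X, and ▷U = W for all other U. Since h is injective on Y, this is a model in which each subformula α has value h(‖α‖). Its tables have polynomial size and can be checked in polynomial time. ∎

### 4.1 Terminating strategy for a hypersequent calculus

A *hypersequent* [2] is a finite nonempty multiset of sequents, called components. Here the two sides of a component are sets. A hypersequent is *valid* if, in every model and under every valuation, some component Γ⇒Δ has ‖⋀Γ→⋁Δ‖ = 1. It is *initial* if some component has ⊥ on the left, or one formula on both sides.

Each premise of a rule is its conclusion with the additions shown in the table. Semicolons separate premises. Here α⇔β denotes two premises, one adding the component α⇒β and one adding β⇒α. The components w and w′ may coincide, P is G or some T_s, and τ = (s,Z,d,s′) is a transition.

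| Rule | If the conclusion has… | …the premises add |
|---|---|---|
| (→L) | α→β left in w | α right in w; β left in w |
| (→R) | α→β right in w | α left and β right in w |
| (□L) | □α left in w | α left in w′ |
| (□R) | □α right in w | the component ⇒α |
| (Str) | ▷α right in w | α right in w |
| (Löb) | ▷α right in w | the component ▷α⇒α |
| (▷) | ▷α left and ▷β right in w | α⇔β |
| (P) | P(ᾱ) left in w, P(β̄) right in w′ | αᵢ⇔βᵢ for each i |
| (G) | Gα left in w | the component ⇒α |
| (Halt) | T_fin(α,β̄) left in w | β₀⇔βᵢ for each i ≥ 1 |
| (τ) | T_s(α,β̄) left in w, Gγ left in w′ | α⇔γ; β₀⇔βᵢ for each i ∈ Z; $T_{s'}(\triangleright\alpha,\tau\bar\beta)$ and □(α↔γ) left in w |

A premise is *redundant* if its additions are already present. A new component counts as present if an existing one includes it. The strategy stops at initial hypersequents. Otherwise it applies any rule instance with no redundant premise, using a rule (τ) only when no other rule is available. This loop-check is local in the sense of [5].

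**Lemma 5.** *The calculus is sound, and the strategy is terminating and complete.*

*Proof.* By Definition 2, a model refuting the conclusion of a rule refutes one of its premises. This gives soundness.

Consider a non-initial hypersequent at which only rules (τ), if any, are available. Let W be its set of components. Say that U ⊆ W *fits* α if U contains every component with α on the left and none with α on the right. If U fits both α and β, then neither premise of α⇔β is redundant.

On 𝒫(W), let ▷U omit exactly the components that have on the right some ▷β such that U fits β. Let P(Ū) hold if Ū fits ᾱ, entry by entry, for some P(ᾱ) occurring on the left. By rule (▷),

$$U\text{ fits }\alpha\quad\Longrightarrow\quad\triangleright U\text{ fits }\triangleright\alpha.\tag{2}$$

Rule (Str) gives U ⊆ ▷U. If ▷U ≠ W, then U fits some β such that ▷β occurs on the right. By (2), the component supplied by (Löb) lies in ▷U∖U. So (M1) holds. Rules (G) and (Halt) give (M2) and (M4).

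Make each variable true at the components where it occurs on the left. By induction, ‖α‖ fits α for every α. The cases → and □ are as usual, the case ▷ is (2), and the cases G and T_s follow from rule (P).

If no rule (τ) is available either, then (M3) holds. Indeed, the hypotheses of (M3) give an instance of (τ) in which only the last premise can be redundant, and (2) then gives the conclusion. So we have a countermodel to this hypersequent, and hence to the one from which the search began. It remains to prove termination.

Let the starting hypersequent have n subformulas. Give its T-subformulas age 0. A T-formula first introduced by (τ) gets the age of its parent plus one. Suppose that the strategy applies (τ) to a formula of age ℓ. Its ancestors have clocks α,▷α,…,$\triangleright^{\ell-1}\alpha$, and for each j < ℓ some formulas Gγⱼ and □(▷ʲα↔γⱼ) occur on the left.

In the structure above, the values ‖γⱼ‖ = ▷ʲ‖α‖ lie in G, so they are distinct by (M1) and (M2). No rule creates G-formulas, and therefore ℓ ≤ n. Thus only finitely many formulas can appear on a branch. Each new component is added at most once, and all other steps enlarge a component. Every branch is finite, and so is the search tree. ∎

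### 4.2 Constructing uniform interpolants for S5_M

We will describe when a model can be extended by a value for p with a prescribed behaviour on the subformulas of φ. Where that behaviour leaves ▷ undetermined, we choose new values.

**Lemma 6.** *Let B₀ be a Boolean algebra with a partial operation ▷ that is defined at 1 and satisfies (M1) where defined. Then ▷ extends to a total operation satisfying (M1) on a Boolean algebra B ⊇ B₀, such that:*

1. *the newly defined part of ▷ is injective and takes values outside B₀;*
2. *every Boolean homomorphism from B₀ to a model that commutes with ▷ where defined extends to one on B that commutes with ▷.*

*Proof.* Obtain Bₘ₊₁ from Bₘ by freely adjoining a generator x_b for each b at which ▷ is undefined, and put ▷b = b∨x_b. Since b ≠ 1, these values are distinct, strictly above b, and outside Bₘ. Let B be the union of the Bₘ. Extend a homomorphism π by π(x_b) = ▷π(b). ∎

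We call the elements of B∖B₀ *fresh*. They are closed under ▷.

Fix φ and p, and let q̄ list the other variables of φ. The *trace* of a model with a valuation is the finite Boolean subalgebra C generated by the values of the subformulas of φ. It carries the values of Vars(φ), the restrictions of G and the T_s, and the partial operation ▷, defined at c when ▷c ∈ C.

The size of a trace is bounded in terms of φ, so there are finitely many up to isomorphism. They can be listed effectively: Lemma 4 decides whether a formula describing a candidate, with one variable for each element, is satisfiable.

Fix a trace C and put N = |C|. Let C₀ be the least Boolean subalgebra of C that contains the values of q̄ and is closed under the partial operation ▷. For c ∈ C₀, choose a formula ĉ in q̄ that builds c by these operations inside C. Let δ_C be a statement in q̄ saying that the map c ↦ ‖ĉ‖:

- is an injective Boolean homomorphism that sends the value of each q in q̄ to ‖q‖;
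- commutes with ▷ wherever C defines it;
- preserves and reflects G and the T_s.

Suppose that δ_C holds in a model A. Identify C₀ with its image, and let B₀ be the pushout of the Boolean algebras A and C over C₀. By the superamalgamation property of Boolean algebras, both embed in B₀, and for c ∈ C and a ∈ A,

$$c\le a\quad\Longrightarrow\quad c\le c_0\le a\ \text{ for some }c_0\in C_0.\tag{3}$$

In particular A∩C = C₀. The operations ▷ of A and C are compatible. Extend their union to an algebra B by Lemma 6, and put $G=G^A\cup G^C$.

Consider the orbit of an element c ∈ C under ▷. By (M1), in fewer than N steps it reaches an element c′ of one of two kinds.

- *c′ ∈ C₀.* From then on the orbit lies in A, and its terms are the values of the formulas $\triangleright^j\widehat{c'}$.
- *c′ ∈ C∖C₀, and C does not define ▷c′.* The terms ▷ʲc′ with j ≥ 1 are fresh. By Lemma 6(1), each such term determines c′ and j.

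Which case occurs, and when, depends only on C. Hence every equation between terms ▷ᵐc is either decided by C alone or expressed in A by a statement in q̄. The same holds for membership of such terms in A or G, and of tuples of them in $T_s^A$. These statements are computable from C and do not depend on A.

**Definition 3.** A *run* of length ℓ ≥ 0 consists of a tuple $(z,\bar v)\in T^C_{s_0}$ and transitions τ₁,…,τ_ℓ through states s₀,…,s_ℓ. It determines tuples (zⱼ,v̄ⱼ) in B, where zⱼ = ▷ʲz, v̄₀ = v̄ and v̄ⱼ₊₁ = τⱼ₊₁v̄ⱼ.

The run is *enabled* if zⱼ ∈ G and v̄ⱼ passes τⱼ₊₁ for all j < ℓ. It is *bad* if it is enabled and one of the following holds:

- **(a)** its last tuple lies in $A^{k+2}\setminus T^A_{s_\ell}$;
- **(b)** its last tuple lies in $C^{k+2}\setminus T^C_{s_\ell}$;
- **(c)** s_ℓ = fin and the pointers of its last tuple are all equal.

By the description of orbits, for each run ρ we can compute a statement β_ρ in q̄ that holds in a model A of δ_C exactly when ρ is bad.

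**Lemma 7.**

1. *If δ_C holds in A and no run is bad, then B can be made a model whose relations restrict to those of A and of C.*
2. *If C is the trace of A, then δ_C holds in A and no run is bad.*

*Proof.* (1) Let T_s consist of $T_s^A$ and the last tuples of the enabled runs ending in s. By δ_C, the relations of A and C agree on A∩C. Runs of length 0 supply $T_s^C$. Since (a) and (b) never occur, the restrictions are as stated.

Conditions (M1) and (M2) are clear. Condition (M3) holds for tuples from $T^A_s$ because A is a model, and for the other tuples by extending the run. Condition (M4) holds because it holds in A and (c) never occurs.

(2) We have ‖ĉ‖ = c for c ∈ C₀, so δ_C holds. The identity of A and the inclusion of C in A induce a homomorphism B₀→A. By Lemma 6(2), it extends to a map π : B→A commuting with ▷, and π maps G into $G^A$. By (M3) in A, it sends the last tuple of an enabled run into $T^A_{s_\ell}$.

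This excludes (a), because π fixes A. It excludes (b), because the relations of C are restrictions of those of A. It excludes (c) by (M4). ∎

There are infinitely many runs. The next lemma reduces them to finitely many, and is the only step that is not effective.

**Lemma 8.** *There is a finite set R_C of runs, computable from C with oracle S, such that in every model of δ_C, if some run is bad then some run in R_C is bad.*

*Proof.* Put into R_C all runs of length at most N. Next, consider each run ρ of length N whose last pointers are fresh and lie on one orbit, say $\triangleright^{m_0}c',\dots,\triangleright^{m_k}c'$. These data depend only on C. If the configuration with state s_N and counters mᵢ−m₀ is accepting, add to R_C the extension of ρ by one shortest accepting computation. By Lemma 2, the oracle S suffices for this.

Suppose that no run of length at most N is bad, but a longer run ρ′ is. Let ρ consist of its first N steps. Every entry has advanced at least N times, so each entry of (z_N,v̄_N) is in A or fresh. As z_N ∈ G, it is in A.

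If all pointers were in A too, this tuple would lie in $T^A_{s_N}$, since ρ is not bad. By (M3), the last tuple of ρ′ would then lie in the corresponding relation of A. That excludes (a), excludes (b) by δ_C, and excludes (c) by (M4).

So some pointer is fresh at step N, and it stays fresh. Hence (a) and (b) fail for ρ′, and (c) holds. Since A is closed under ▷ and different fresh orbits never meet, all pointers are already fresh and on one orbit at step N. The remaining steps of ρ′ therefore form an accepting computation.

The extension of ρ chosen for R_C also passes all its transitions and satisfies (c). It is no longer than ρ′, so its conditions zⱼ ∈ G are among those of ρ′. It is therefore bad. ∎

**Definition 4.** For each trace C, let c_φ be the least element of C₀ above the value of φ. Put

$$\mathsf E_p(\varphi)=\bigvee_{C}\Big(\delta_C\wedge\bigwedge_{\rho\in R_C}\neg\beta_\rho\wedge\widehat{c_\varphi}\Big).$$

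### 4.3 Correctness and the lower bound

Consider the one-variable formulas φₙ, of size O(n), and the variable-free formulas γ_t given by

$$\varphi_n=T_{\rm in}(\bot,p,\triangleright^np,p,\dots,p),\qquad\gamma_t=\bigwedge_{j<t}G\triangleright^j\bot.$$

**Theorem 2.** *The logic S5_M has uniform interpolation, of the same Turing degree as S. If n ∉ S, then ∃pφₙ ≡ ⊤. If n ∈ S, then $\exists p\varphi_n\equiv\neg\gamma_{t(n)}$, and every formula equivalent to this has at least t(n) distinct subformulas.*

*Proof.* We check that E_p(φ) is a uniform interpolant. It satisfies p-freeness by construction. For implication, take a model with a valuation, and let C be its trace. By Lemma 7(2), the disjunct for C has value c_φ ≥ ‖φ‖.

For uniformity, suppose that ⊢ φ→ψ with ψ p-free. Let A be a model in which the disjunct for C is nonzero, so that its value is c_φ. By Lemmas 8 and 7(1), we obtain the model B. Give p its value in C, and give the other variables their values in A. Then φ has in B its value in C, and ψ has its value in A. Since ‖φ‖ ≤ ‖ψ‖, property (3) gives c_φ ≤ ‖ψ‖. Thus ⊢ E_p(φ)→ψ.

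We now compute ∃pφₙ. If n ∈ S, then (M3) and (M4), applied along a shortest accepting computation, give $\vdash\varphi_n\to\neg\gamma_{t(n)}$.

Conversely, let A be any model, and if n ∈ S assume that $\gamma_{t(n)}$ fails in it. Freely adjoin an element y, and extend ▷ by Lemma 6. The elements y,▷y,… are distinct and outside A. Keep G unchanged, add (0,y,▷ⁿy,y,…,y) to T_in, and close under (M3).

All added tuples have their pointers outside A. They represent the computations from (in,(n,0,…,0)) whose length t is such that γ_t holds, and none of these is accepting. So we have a model extending A in which φₙ has value 1 for p = y. Hence ∃pφₙ has value 1 in A. This proves both equivalences.

For the size bound, put t = t(n). Take the model 𝒫(ℕ) in which ▷ adds the least missing element, if there is one, the T_s are empty, and G = {▷ʲ∅ : j < t}. Here ¬γ_t fails, so it is not a theorem. Let θ have fewer than t subformulas, and fix a valuation. Some element of G is not the value of any subformula of θ. Deleting it from G leaves the value of θ unchanged and makes ¬γ_t true. So θ ≢ ¬γ_t.

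Finally, E_p(φ) is computable from S by Lemma 8, and n ∉ S if and only if ⊢ ∃pφₙ. By Lemma 1, the degree is that of S. ∎

By Lemma 1 and Theorem 2, the degrees of uniform interpolation of decidable logics are exactly the c.e. degrees. Craig interpolants in S5_M, by contrast, are always computable by search.

## 5 The model completion

Let V_M be the variety defined by the Boolean identities, □1 = 1, and α = 1 for each of the finitely many modal axioms α of S5_M. By Lemma 4 it is generated by its finite models. On models, the term (□(x↔y)∧z)∨(¬□(x↔y)∧x) returns z if x = y and x otherwise. So V_M is a discriminator variety.

A *model completion* of a universal theory T is a theory T* ⊇ T with quantifier elimination such that every model of T embeds in a model of T*. It is unique if it exists. The passage from uniform interpolation to a model completion is due to Ghilardi and Zawadowski [6]; see also [8]. We give the argument in order to track its effectivity.

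**Theorem 3.** *The finitely based discriminator variety V_M has a decidable universal theory, and has a model completion of the same Turing degree as S. If S is undecidable, even the existential sentences of the model completion do not form a c.e. set.*

*Proof.* A conjunction of equations can be written as one equation φ = 1. By the deduction theorem, φ = 1 implies ψ = 1 in V_M exactly when ⊢ □φ→ψ. Since V_M is closed under products, an equation implies a disjunction of equations only if it implies one of them. So the universal theory is decidable.

Consider a system

$$\varphi(p,\bar x)=1,\qquad\psi_i(p,\bar x)\ne1\quad(1\le i\le m).\tag{4}$$

Fix A ∈ V_M and values for x̄. We claim that (4) has a solution for p in an extension of A within V_M exactly when A satisfies the quantifier-free condition

$$\mathsf E_p(\Box\varphi)=1,\qquad\mathsf E_p(\Box\varphi\wedge\neg\psi_i)\ne0\quad(1\le i\le m).\tag{5}$$

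Necessity follows from the implication property. For sufficiency, add variables naming all elements of A. On formulas in these variables, x̄ and p, identify α and β when ⊢ □δ∧□φ→(α↔β) for some p-free δ with value 1 in A. This is a congruence. The quotient A′ belongs to V_M, receives a homomorphism from A, and satisfies φ = 1.

Suppose that a p-free formula χ equals 1 in A′. Then ⊢ □φ→(□δ→χ) for some such δ. Uniformity and (5) give χ = 1 in A, so A embeds in A′. Suppose that ψᵢ = 1 in A′. Then ⊢ □φ∧¬ψᵢ→¬□δ for some such δ. Uniformity gives E_p(□φ∧¬ψᵢ) = 0 in A, contrary to (5). This proves the claim.

Let T* extend the theory of V_M by the axioms saying that (5) implies the solvability of (4). Then T* has quantifier elimination. By the claim, every existentially closed member of V_M satisfies T*, so T* is the model completion.

The elimination is computable from S. Quantifier-free sentences follow from T* exactly when they hold in V_M, which is decidable. So T* is computable from S. Conversely, □φₙ ≡ φₙ, so T* proves that φₙ(y) = 1 has a solution exactly when ⊢ ∃pφₙ. By Theorem 2, this happens exactly when n ∉ S. ∎

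## 6 Conclusion and future work

For undecidable S, the uniform interpolation theorems for K_M and S5_M are true, but have no proof from which a program can be extracted. A general procedure of the kind proposed in [5] must therefore ask more of a calculus than termination and cut-freeness, as the conditions on rules in [9] do. For hypersequents, adding a deduction theorem, the finite model property and membership in coNP still does not suffice.

Both constructions rely on non-normal connectives, whose values on new arguments can be chosen independently. They give no result about extensions of GL or iSL in their original languages. We leave open whether a logic with a deduction theorem and only normal modalities can behave like S5_M.
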